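\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xe}{\mathcal{X}_\epsilon}
\newcommand{\Hs}{\mathbf{H}}

\title{\LARGE \bf Dissipative Avoidance Feedback: A Short Proof and a Correction of the Safety and Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Smaili, Tang, Berkane and Hamel on Dissipative Avoidance Feedback (DAF), a controller that steers a double integrator among static obstacles with $\mathcal C^2$ boundaries. We give an elementary proof of safety, of convergence to the target or to a set of undesired boundary points, and of instability of each undesired point at which some principal curvature exceeds the inverse distance to the target. The singular damping term is integrated exactly in the normal direction and is absent from the tangential dynamics, so it never has to be estimated. Two clauses of the original statement are false, and we refute them by counterexamples. The curvature threshold cannot be lowered by tuning the gains. The undesired $\omega$-limit points need not be isolated, although we prove that they are for almost every target. The rest of the theorem is proved with no added hypothesis.
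\end{abstract}

\section{Introduction}
Reactive navigation asks for a feedback law that brings a robot to a target, without collision, from local measurements. Artificial potential fields \cite{Khatib} and navigation functions \cite{Rimon} encode the obstacles in a potential. Other designs modify a nominal motion near the obstacles, and the stability of their undesired equilibria then depends on the curvature of the boundary \cite{Arslan,Reis}.

For second-order dynamics, safety can also come from damping that becomes infinite at contact. Tang \textit{et al.} \cite{Tang} use this mechanism in formation control. Sawant and Tayebi \cite{Sawant} combine isotropic singular damping with a planner that points away from the obstacles, so their trajectories do not accumulate on the boundary. The Dissipative Avoidance Feedback (DAF) of Smaili \textit{et al.} \cite{DAF} adds singular damping, in the normal direction only, to a PD law. Its trajectories can approach the boundary, where the vector field is undefined, and this is the main difficulty of the analysis. The only proof known to us is that of \cite[Theorem 1]{DAF}. It invokes \cite[Lemma 1]{Tang} three times: to keep the distance positive, to bound the singular term, and to find the limit of that term. It also uses two versions of Barbalat's lemma, and it treats instability by an approximate computation based on that limit.

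Our aim is a proof that needs neither the bound nor the limit. Two observations suffice. First, the kinetic energy is uniformly continuous because it is the difference of a convergent function and a Lipschitz one. Second, the tangential parts of the position error and of the velocity obey a linear system whose coefficients are continuous up to the boundary. The theorem cannot be proved exactly as stated in \cite{DAF}, because its gain-dependent threshold and its isolation claim are false in general. We disprove these two clauses and prove everything else.

Several ingredients are borrowed. The energy function and the tangential projection of the velocity come from \cite{DAF}. Integrating the singular term to a logarithm is the idea behind the safety part of \cite[Lemma 1]{Tang}. The shifted Lyapunov equation is a classical device of Lyapunov's indirect method \cite[Sec.~4.3]{Khalil}, and the genericity argument is the focal point argument of \cite[\S 6]{Milnor}. Our 3D counterexample adapts the spiral construction for gradient flows in \cite{Palis}; see \cite{Jendoubi} for nonconvergence in damped second-order equations.

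Section \ref{sec:notation} fixes the notation and Section \ref{sec:problem} describes the setting. Section \ref{sec:main} states the theorem and compares it with the original. Section \ref{sec:examples} presents the counterexamples, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for an identity matrix, and $\mathbf{int}(\mathcal A)$ and $\partial\mathcal A$ for the interior and boundary of a set $\mathcal A$. The $\omega$-limit set of a curve is the set of its subsequential limits as $t\to\infty$. For a bounded continuous curve, this set is nonempty, compact and connected, and the curve converges to it.

Barbalat's lemma states that a uniformly continuous integrable function on $[0,\infty)$ tends to zero \cite[Lemma 8.2]{Khalil}. Two further classical facts are used, only outside the proof of Theorem \ref{thm:main}. The critical values of a $\mathcal C^1$ map between manifolds of equal dimension have measure zero (Sard's theorem, see \cite[\S 6]{Milnor}). In a thin enough tube around a compact $\mathcal C^2$ boundary, nearest points are unique and the signed distance is $\mathcal C^2$. On the boundary, the eigenvalues of its Hessian are zero and the principal curvatures \cite[Sec.~14.6]{GT}.

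\section{Problem Formulation}\label{sec:problem}
The setting is that of \cite{DAF}. A closed free space $\mathcal X\subset\R^n$ is obtained by removing the interiors of finitely many compact obstacles from a workspace. The robot is a ball with center $p$ and radius $R>0$, and $\epsilon>0$ is a safety margin. Let
\begin{align*}
d(p)&:=\operatorname{dist}(p,\R^n\setminus\mathcal X)-(R+\epsilon),\\
\Xe&:=\{p\in\R^n: d(p)\ge0\}.
\end{align*}
The controller has two further parameters $0<\epsilon_1<\epsilon_2$.

\begin{assumption}[Smooth distance]\label{ass}
For some $\rho>R+\epsilon+\epsilon_2$, the function $d$ is $\mathcal C^2$ on the set where $0<\operatorname{dist}(p,\R^n\setminus\mathcal X)<\rho$.
\end{assumption}

This follows from Assumptions 1--3 and the parameter conditions of \cite{DAF}.\footnote{We read the smoothness assumption of \cite{DAF} as concerning points near $\partial\mathcal X$. A signed distance is never differentiable at a deepest point of a compact obstacle.} On that set, define $\eta:=\nabla d$ and $\Hs:=\nabla^2d$. Then $\|\eta\|=1$, and differentiating gives $\Hs\eta=0$. In particular, $\eta$ is constant along normal lines, $\partial\Xe=\{d=0\}$ is a $\mathcal C^2$ hypersurface, and $\mathbf{int}(\Xe)=\{d>0\}$.

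The robot obeys
\begin{equation}\label{eq:sys}
\dot p=v,\qquad \dot v=u,
\end{equation}
on $\mathcal D:=\mathbf{int}(\Xe)\times\R^n$, and its target is $p_d\in\mathbf{int}(\Xe)$. A point or compact set in $\Xe\times\R^n$ is \emph{stable} if, for each of its neighborhoods, all solutions that start in $\mathcal D$ close enough to it remain in that neighborhood. Otherwise it is \emph{unstable}. It is \emph{asymptotically stable} if it is stable and attracts all solutions that start close enough.

\section{Dissipative Avoidance Feedback Control}\label{sec:main}
For gains $k_1,k_2,k_3>0$, the DAF law is
\begin{equation}\label{eq:u}
u=-k_1(p-p_d)-k_2v-k_3\gamma(d(p))\,\eta(p)\eta(p)^\top v.
\end{equation}
Here $\gamma:(0,\infty)\to[0,\infty)$ is $\mathcal C^1$, with $\gamma(d)=1/d$ for $d\le\epsilon_1$ and $\gamma(d)=0$ for $d\ge\epsilon_2$. Terms containing $\gamma$ are read as zero where $d\ge\epsilon_2$, so the closed-loop vector field is $\mathcal C^1$ on $\mathcal D$. The undesired points form the set
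\[
\mathcal E:=\{p\in\partial\Xe:\ p-p_d=\mu\,\eta(p)\text{ for some }\mu>0\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the closed loop \eqref{eq:sys}--\eqref{eq:u} has the following properties.
\begin{enumerate}
\item Every solution that starts in $\mathcal D$ exists and remains in $\mathcal D$ for all $t\ge0$.
\item Every such solution converges either to $(p_d,0)$, which is asymptotically stable, or to a compact connected $\omega$-limit set $\Omega\times\{0\}$ with $\Omega\subset\mathcal E$.
\item If $p^*\in\mathcal E$ and $\Hs(p^*)$ has an eigenvalue
\begin{equation}\label{eq:curv}
\lambda>\frac{1}{\|p^*-p_d\|},
\end{equation}
then $(p^*,0)$ is unstable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Item 3) does not require $p^*$ to be isolated and places no condition on the other eigenvalues. The hypothesis in \cite{DAF} that the initial dissipation is finite holds at every point of $\mathcal D$. Thus \cite[Theorem 1]{DAF} claims more than Theorem \ref{thm:main} in exactly two places.

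First, it replaces \eqref{eq:curv} by
\begin{equation}\label{eq:old}
\lambda>\frac{\min(1,k_2/k_1)}{\|p^*-p_d\|}.
\end{equation}
The two conditions agree when $k_2\ge k_1$. For every choice of gains with $k_2<k_1$, Section \ref{sec:examples} shows that \eqref{eq:old} does not imply instability. A change of time scale explains why: if $p(t)$ is a solution, then $p(ct)$ is a solution for the gains $(c^2k_1,ck_2,ck_3)$. This preserves stability but divides $k_2/k_1$ by an arbitrary $c>0$. The argument in \cite{DAF} checks that a positive function increases at certain nearby states. It does not check that the increase continues along the solution.

Second, the original statement calls the undesired $\omega$-limit points isolated, a claim that its proof does not address. The claim can fail, but the following is true.

\begin{proposition}\label{prop:isolated}
Under Assumption \ref{ass}, for almost every target $p_d$, all points of $\mathcal E$ are isolated. Whenever they are, the set $\Omega$ in Theorem \ref{thm:main} is a single point. If $n=2$, then $\Omega$ is a single point for every target.
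\end{proposition}
\begin{proof}
See Appendix \ref{app:isolated}.
\end{proof}

\section{Counterexamples}\label{sec:examples}
We now show, in 2D and in 3D, that both changes to the statement are necessary. Each example has one obstacle in a large ball and satisfies Assumption \ref{ass} as well as the assumptions of \cite{DAF}.

\begin{proposition}\label{prop:sharp}
Fix any gains $k_1,k_2,k_3>0$.
\begin{enumerate}
\item Under Assumption \ref{ass}, if $p^*\in\mathcal E$ and all eigenvalues of $\Hs(p^*)$ are less than $1/\|p^*-p_d\|$, then $(p^*,0)$ is stable.
\item For each $\lambda\in(0,1]$, there is a 2D example with a point $p^*\in\mathcal E$ such that $\|p^*-p_d\|=1$, $\lambda$ is an eigenvalue of $\Hs(p^*)$, and $(p^*,0)$ is asymptotically stable.
\item There is a 3D example with a solution whose limit set $\Omega\subset\mathcal E$ has no isolated point.
\end{enumerate}
\end{proposition}
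\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

For instance, take $k_1=3$ and $k_2=2$, as in the simulations of \cite{DAF}. Item 2) with $\lambda=0.8$ gives an asymptotically stable point that satisfies \eqref{eq:old}. The case $\lambda=1$ shows that the inequality in \eqref{eq:curv} must be strict. Weaker damping may carry a particular trajectory past a stable point, but it does not make that point unstable.

\section{Conclusion}\label{sec:conclusion}
For static obstacles with a $\mathcal C^2$ distance function near the boundary, the analysis of DAF reduces to an energy inequality, an exact derivative in the normal direction, and a regular tangential system. These give safety, convergence to the target or to $\mathcal E$, and instability under \eqref{eq:curv}. That threshold is sharp and independent of the gains. The undesired points are isolated for almost every target, though not always.

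\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The energy $\mathcal L:=\frac{k_1}{2}\|p-p_d\|^2+\frac12\|v\|^2$ satisfies
\begin{equation}\label{eq:energy}
\dot{\mathcal L}=-k_2\|v\|^2-k_3\gamma(d)(\eta^\top v)^2\le-k_2\|v\|^2.
\end{equation}
In the closed layer $\mathcal N:=\{0\le d\le\epsilon_1\}$, split the state into normal and tangential parts:
\[
p-p_d=\mu\eta+g,\qquad v=\dot d\,\eta+w,\qquad g,w\perp\eta,
\]
where $\mu=\eta^\top(p-p_d)$ and $\dot d=\eta^\top v$. Since $\Hs\eta=0$, we have $\dot\eta=\Hs w$ and $\dot\mu=\dot d+g^\top\Hs w$. Differentiating $\dot d$, $g$ and $w$ along a solution in $\mathcal N$ therefore gives
\begin{gather}
\frac{\mathrm d}{\mathrm dt}\big(\dot d+k_2d+k_3\ln d\big)=-k_1\mu+v^\top\Hs v,\label{eq:normal}\\
\dot g=(I-\mu\Hs-\eta g^\top\Hs)\,w,\label{eq:g}\\
\dot w=-k_1g-(k_2I+\dot d\,\Hs+\eta v^\top\Hs)\,w.\label{eq:w}
\end{gather}

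\emph{Item 1).} By \eqref{eq:energy}, $(p,v)$ is bounded on its maximal interval of existence in $\mathcal D$. Hence so is the right side of \eqref{eq:normal} while $p\in\mathcal N$. If $d(t)<\epsilon_1$, integrate \eqref{eq:normal} from the last earlier time at which $d=\epsilon_1$, or from $0$ if there is none. This yields $\ln d(t)\ge-C(1+t)$ with $C$ independent of $t$. On bounded time intervals the solution thus stays in a compact subset of $\mathcal D$, so it exists in $\mathcal D$ for all $t\ge0$.

\emph{Item 2).} The function $\mathcal L(t)$ is continuous and has a finite limit, so it is uniformly continuous. The function $\|p-p_d\|^2$ has a bounded derivative. Hence $\|v\|^2=2\mathcal L-k_1\|p-p_d\|^2$ is uniformly continuous, and it is integrable by \eqref{eq:energy}. Barbalat's lemma gives $v\to0$, and so $\|p-p_d\|$ has a limit $r$. If $r=0$, the solution converges to $(p_d,0)$.

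Suppose that $r>0$, and let $p(t_j)\to p^*$ with $t_j\to\infty$. As $v\to0$, the position tends to $p^*$ uniformly on $[t_j,t_j+1]$. If $d(p^*)>0$, integrating \eqref{eq:u} gives
\[
v(t_j+1)-v(t_j)\to-k_1(p^*-p_d)\ne0,
\]
which contradicts $v\to0$. So $d(p^*)=0$, and integrating \eqref{eq:w} in the same way gives $g(p^*)=0$. This holds for every limit point, so $d\to0$, $g\to0$ and $|\mu|\to r$. By continuity, $\mu\to r$ or $\mu\to-r$. In the latter case, \eqref{eq:normal} forces $\dot d+k_2d+k_3\ln d\to+\infty$, although this quantity is bounded above. Hence $\mu\to r$, and all limit points of $p$ lie in $\mathcal E$.

Finally, $(p_d,0)$ is stable by \eqref{eq:energy}. Nearby solutions stay away from $\mathcal E$, so they converge to it.

\emph{Item 3).} With $z:=(g,w)\in\R^{2n}$, equations \eqref{eq:g}--\eqref{eq:w} read $\dot z=A(p,v)z$, where $A$ is continuous on all of $\mathcal N\times\R^n$. Writing $\mu^*:=\|p^*-p_d\|$, we have
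\[
A_*:=A(p^*,0)=\begin{bmatrix}0&I-\mu^*\Hs(p^*)\\-k_1I&-k_2I\end{bmatrix}.
\]
Let $\nu$ be an eigenvector of $\Hs(p^*)$ for $\lambda$; it is orthogonal to $\eta(p^*)$ because $\lambda\ne0$. By \eqref{eq:curv}, the equation $s^2+k_2s=k_1(\mu^*\lambda-1)$ has a root $s>0$. Then $z_0:=((1-\mu^*\lambda)\nu,\,s\nu)$ satisfies $A_*z_0=sz_0$.

The linear map $Q\mapsto A_*^\top Q+QA_*$ on symmetric matrices has finitely many eigenvalues. Choose $a\in(0,2s)$ different from all of them, and let $Q$ solve
\begin{equation}\label{eq:lyap}
A_*^\top Q+QA_*-aQ=I.
\end{equation}
By continuity, $A^\top Q+QA-aQ$ is positive definite on a compact neighborhood $\mathcal U$ of $(p^*,0)$ in $\mathcal N\times\R^n$. There, $V:=z^\top Qz$ is bounded and satisfies $\dot V\ge aV$. So every solution that starts in $\mathcal U$ with $V>0$ leaves $\mathcal U$.

Such solutions start arbitrarily close to $(p^*,0)$. For small $\tau>0$, take
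\[
p=p^*+\tau(\nu+\eta(p^*)),\qquad v=\tau s\nu.
\]
Then $d=\tau+o(\tau)>0$. Also $z=\tau z_0+o(\tau)$, because \eqref{eq:g} gives the derivative of $g(p)$ in any direction $v$. Applying \eqref{eq:lyap} to $z_0$ gives $(2s-a)z_0^\top Qz_0=\|z_0\|^2>0$. Hence $V>0$ for small $\tau$, and $(p^*,0)$ is unstable. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:isolated}}\label{app:isolated}
The map $F(q,\mu):=q-\mu\eta(q)$ from the $n$-manifold $\partial\Xe\times(0,\infty)$ to $\R^n$ is $\mathcal C^1$. By Sard's theorem, almost every $p_d$ is a regular value, and then $F^{-1}(p_d)$ is discrete by the inverse function theorem. The map $q\mapsto(q,\|q-p_d\|)$ is a homeomorphism from $\mathcal E$ onto $F^{-1}(p_d)$, so $\mathcal E$ is discrete too. A nonempty connected subset of a discrete set is a point.

Let $n=2$, and suppose that $\Omega$ is not a point. It is a connected subset of the circle $\|p-p_d\|=r$, so it contains an open arc, along which $\partial\Xe$ coincides with that circle. Let $\theta$ be the polar angle about $p_d$. Around a point $\bar p$ of the arc, choose a polar rectangle $\mathcal S$ so small that $\eta$ is radial in $\mathcal S$ and $\Omega\not\subset\overline{\mathcal S}$.

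While the robot is in $\mathcal S$, we have $\|p-p_d\|\ge r$, and the angular momentum $\ell:=\|p-p_d\|^2\dot\theta$ obeys $\dot\ell=-k_2\ell$. Take $t_j\to\infty$ with $p(t_j)\to\bar p$. From $t_j$ until $p$ leaves $\mathcal S$, the angle changes by at most $|\ell(t_j)|/(k_2r^2)$, which tends to zero. Since also $\|p-p_d\|\to r$, for large $j$ the robot never leaves $\mathcal S$ after $t_j$. This contradicts $\Omega\not\subset\overline{\mathcal S}$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
We use the classical Lagrange--Dirichlet argument. Suppose that $\|p-p_d\|$ is constant on a compact set $\mathcal M\subset\Xe$ and strictly larger at all other nearby points of $\Xe$. Consider the states in $\Xe\times\R^n$ at a fixed small distance from $\mathcal M\times\{0\}$. The minimum of $\mathcal L$ over them exceeds its value on $\mathcal M\times\{0\}$. By \eqref{eq:energy}, solutions that start close enough cannot reach these states, so $\mathcal M\times\{0\}$ is stable.

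\emph{Item 1).} At $p^*$, the function $\frac12\|p-p_d\|^2-\mu^*d(p)$ has zero gradient and positive definite Hessian $I-\mu^*\Hs(p^*)$. Since $d\ge0=d(p^*)$ on $\Xe$, the argument above applies to $\mathcal M=\{p^*\}$.

\emph{Construction of the examples.} Set $p_d=0$. In 2D, let $\mathcal K_0$ be the set $\{\|p\|\le1,\ p_1\ge1/2\}$ with its two corners smoothly rounded. Let $\mathcal M=\{(1,0)\}$, and define
\begin{equation}\label{eq:f2}
f:=\tfrac12(1-\lambda)\theta^2+\theta^4,
\end{equation}
where $\theta$ is the polar angle. In 3D, let $\mathcal K_0$ be the ring obtained by revolving that planar set about the vertical axis. Let $\mathcal M$ be the equator of the unit sphere, and define
\begin{equation}\label{eq:f3}
f:=x^6(2+\sin\psi),\qquad \psi:=\theta+1/x,
\end{equation}
where $x$ is the latitude, $\theta$ is the longitude, and $f:=0$ at $x=0$. This function is $\mathcal C^2$ away from the poles, and its first and second derivatives vanish at $x=0$. It has no critical point with $x\ne0$, since $\partial_\theta f=0$ forces $\cos\psi=0$ and then $\partial_xf=6x^5(2+\sin\psi)\ne0$.

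In both cases, let $\mathcal K$ be the image of $\mathcal K_0$ under $p\mapsto(1+f)p$. It is compact, has a $\mathcal C^2$ boundary and a connected complement, and does not contain $p_d$. Choose $R+\epsilon+\epsilon_2$ smaller than the radius of a tube around $\partial\mathcal K$ as in Section \ref{sec:notation}. Let the obstacle consist of the points of $\mathcal K$ at depth at least $R+\epsilon$, and let the workspace be a large ball. The assumptions then hold, and near $\partial\mathcal K$ the function $d$ is the signed distance to $\partial\mathcal K$.

Near $\mathcal M$, the set $\Xe$ is given by $\|p\|\ge1+f$. A boundary point has $g=0$ exactly when its normal is radial, that is, at a critical point of $f$. Both the zeros and the critical points of $f$ are exactly the points of $\mathcal M$. Therefore $\mathcal M\times\{0\}$ is stable, and $\mathcal E$ coincides with $\mathcal M$ near $\mathcal M$. By Theorem \ref{thm:main}, $\mathcal M\times\{0\}$ is asymptotically stable.

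\emph{Item 2).} At $p^*=(1,0)$, the polar curve $\|p\|=1+f$ given by \eqref{eq:f2} has curvature $1-f''(0)=\lambda$. This proves the claim.

\emph{Item 3).} Along $\mathcal M$, the boundary agrees to second order with the unit sphere, so $\mu=1$, $g=0$ and $\Hs=I-\eta\eta^\top$ there. Put $y:=k_1g+k_2w$. Equations \eqref{eq:g}--\eqref{eq:w} give
\[
\dot g=E_1w,\qquad \dot y=-k_2y+E_2w,
\]
where the matrices $E_i(p,v)$ are continuous and vanish on $\mathcal M\times\{0\}$. Hence $G:=k_1^2\|g\|^2-4\|y\|^2$ satisfies
\begin{multline*}
\dot G+k_2G=k_2\big(k_1^2\|g\|^2+4\|y\|^2\big)\\
+2k_1^2g^\top E_1w-8y^\top E_2w.
\end{multline*}
Since $k_2w=y-k_1g$, the right side is nonnegative in a neighborhood of $\mathcal M\times\{0\}$. Shrink this neighborhood so that $3d\|\Hs\|<1$ in it.

Let $q:=p-d\eta$ be the foot of $p$ on $\partial\Xe$, and note that $g(q)=g(p)$. Start in $\mathcal D$ close to $\mathcal M$, with $q$ at positive latitude and $v=-k_1g/k_2$. Then $y=0$ and $G>0$ initially. If the start is close enough, the solution stays in the neighborhood and converges to $\mathcal M\times\{0\}$, and $G(t)\ge G(0)e^{-k_2t}>0$. Thus $\|y\|<k_1\|g\|/2$ at all times, which gives
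\[
g\ne0,\quad g^\top w\le-\frac{k_1}{2k_2}\|g\|^2,\quad \|w\|\le\frac{3k_1}{2k_2}\|g\|.
\]
As $\dot q=w-d\,\Hs w$ is orthogonal to $\eta$, we obtain
\[
q^\top\dot q=g^\top\dot q\le-\frac{k_1}{2k_2}\big(1-3d\|\Hs\|\big)\|g\|^2<0.
\]
So $f=\|q\|-1$ decreases along $q(t)$. The latitude $x(t)$ of $q(t)$ tends to zero, and it stays positive because $g\ne0$.

Suppose that $p(t)$ converges. Then a continuous choice of the longitude $\theta(t)$ of $q(t)$ converges, and $\psi\to+\infty$. For large $j$, let $t_j<t_j'$ be the first times at which $\psi$ equals $2\pi j-\pi/2$ and $2\pi j+\pi/2$. Both $x(t_j)$ and $x(t_j')$ are asymptotic to $1/(2\pi j)$. By \eqref{eq:f3}, $f(t_j')/f(t_j)\to3$, which contradicts the decrease of $f$. Hence $\Omega$ has more than one point and, being connected, has no isolated point. \hfill$\blacksquare$

\end{document}
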